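# Uniform regret bounds over $\mathbb R^d$ at all times, for linear regression with beforehand-known features

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential linear regression with the square loss, observations in $[-B,B]$, and features known in advance. Gaillard, Gerchinovitz, Huard and Stoltz (2019) showed that the minimax regret against all of $\mathbb R^d$, measured at the final round $T$, has leading term $dB^2\ln T$. We ask what happens if the bound must hold whenever the game is stopped. The leading term becomes $(d+1)B^2\ln T$: not knowing the last round costs exactly one dimension. This follows from a Kraft-type inequality that describes all achievable time-dependent regret bounds, up to $\ln\ln T$ terms. On all intervals of rounds the optimal constant is $d+3$. Our forecasters do not need to know $B$. They are necessarily non-linear in the observations: for linear forecasters, the best regret at all times is of order $\sqrt T$, up to a logarithmic factor.

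**Keywords:** adversarial learning, linear regression, uniform regret, anytime guarantees, adaptive regret

## 1. Introduction and setting

A *design* $x_1,x_2,\ldots\in\mathbb R^d$ is given to the learner before the game starts. At round $t$ she outputs $\hat y_t\in\mathbb R$, a function of the design and of $y_1,\ldots,y_{t-1}$, and then observes $y_t\in[-B,B]$. Her uniform regret on the interval of rounds $[s,t]$ is

$$\mathcal R_{s,t}=\sum_{r=s}^t(y_r-\hat y_r)^2-\inf_{u\in\mathbb R^d}\sum_{r=s}^t(y_r-u\cdot x_r)^2 .$$

Gaillard et al. (2019, Theorem 7) guarantee $\mathcal R_{1,T}\le dB^2\bigl(1+\ln(1+T/d)\bigr)$ on every design, by regularizing with the final Gram matrix. Their guarantee concerns round $T$ only. Take $d=1$, $x_1=\dots=x_{T-1}=1$ and $y_t\equiv B$, and let $x_T\to\infty$. All their forecasts before round $T$ tend to $0$, so $\mathcal R_{1,T-1}\to(T-1)B^2$.

A doubling trick does not repair this, since it gives no control inside the current period. Yet features that are known in advance, such as trends and calendar variables, rarely come with a date at which the forecasts will be evaluated. Hence our question: *if the learner knows all the features, what does it cost her not to know the rounds on which she is evaluated?*

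For a family $\mathcal I$ of subintervals of $[1,T]$, let

$$\mathcal R^\star(\mathcal I)=\sup_{x_1,\ldots,x_T\in\mathbb R^d}\ \inf_{\text{forecasters}}\ \sup_{y_1,\ldots,y_T\in[-B,B]}\ \max_{[s,t]\in\mathcal I}\mathcal R_{s,t}.$$

| Family $\mathcal I$ | What is unknown | Constant $c_{\mathcal I}$ |
|---|---|---|
| $[1,T]$ alone | nothing | $d$ (Gaillard et al., 2019) |
| all prefixes $[1,t]$ | the last round | $d+1$ |
| all suffixes $[s,T]$ | the first round | $d+2$ |
| all intervals $[s,t]$ | both | $d+3$ |

*Figure 1: Optimal constants in front of $B^2\ln T$.*

**Theorem 1.** *Let $d\ge1$, $T\ge\max\{d,16\}$ and $B>0$. For the last three families of Figure 1,*

$$\mathcal R^\star(\mathcal I)=B^2\bigl(c_{\mathcal I}\ln(T/d)+\mathcal O(d\ln\ln T)\bigr).$$

*The upper bounds hold with remainder $\mathcal O(d)$, for forecasters that do not know $B$. The lower bounds hold even if $B$ is known.*

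**Notation.** The constants in $\mathcal O(\cdot)$ are universal, and intervals of rounds are sets of integers. We write $G_t=\sum_{s\le t}x_sx_s^\top$ and $b_t=\sum_{s\le t}y_sx_s$, with $G_0=0$, $b_0=0$ and $\mathcal R_{1,0}=0$. The canonical basis is $e_1,\ldots,e_d$, the positive semidefinite order is $\preceq$, and $\dagger$ is the Moore–Penrose inverse. For $A\succeq0$ and $b\in\operatorname{Im}A$ we have $b^\top A^\dagger b=\max_u\{2b\cdot u-u^\top Au\}$, a non-increasing function of $A$. In particular,

$$\mathcal R_{1,t}=\sum_{s=1}^t\bigl((y_s-\hat y_s)^2-y_s^2\bigr)+b_t^\top G_t^\dagger b_t. \tag{1}$$

**Earlier works.** The non-linear ridge forecaster of Vovk (2001) and Azoury and Warmuth (2001) has a guarantee at all times, but it involves the norms of the comparator and of the features. Bartlett et al. (2015) obtained uniform bounds for a known design and horizon, and Gaillard et al. (2019) found the optimal constant. Qian et al. (2024) recover that bound through design-dependent priors and extend it to other losses, still at a fixed horizon. The horizon-independent strategy of Malek and Bartlett (2018) requires constraints on the features and observations.

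For sequentially revealed features, Chen et al. (2026) answered the open question of Gaillard et al.: the worst-case uniform regret is of order $\ln T$ if $d=1$, and is linear in $T$ if $d\ge2$. So for $d\ge2$ our question cannot be settled by ignoring the future features.

Regret on intervals was studied by Hazan and Seshadhri (2009) and Adamskiy et al. (2016). Jacobsen and Cutkosky (2024) treat regression, with bounds that depend on the comparator. The constant $d+2$ for suffixes is the one to expect from Merhav (1993), where a change point costs twice as much as a parameter. Harvey et al. (2020) determined the price of an unknown horizon for two experts.

The best bound for prefixes that we can derive from these works mixes one forecaster per horizon. It costs an extra $2B^2\ln T$, and so gives $d+2$. We know of no earlier lower bound above $d$. Theorem 1 shows that neither constant is the right one.

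**Organization of the paper and contributions.** Section 2 adapts two known tools. Section 3 contains the main result, a description of the functions $f$ for which $\mathcal R_{1,t}\le B^2f(t)$ can be ensured at all $t$. It gives the constant $d+1$, also on infinite designs. It also shows that $N$ evenly spaced candidate horizons cost $B^2\ln N$, half the usual price of mixing $N$ forecasters. Section 4 treats suffixes and intervals. Section 5 shows that forecasters linear in the observations, which are first-order optimal at a fixed horizon, must suffer regret of order $\sqrt{dT}$ on some prefix.

## 2. Two building blocks / Partially known results

Both lemmas are proved in Appendix B.

### 2.1. Regularizing with future features / Extension of a known result

Given weights $w_s\in[0,1/2]$, finitely many of them non-zero, consider the forecasts

$$\hat y_s=(1-w_s)\,x_s^\top A_s^\dagger b_{s-1},\qquad A_s=G_s+\sum_{r>s}w_rx_rx_r^\top. \tag{2}$$

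Matrices of this form appear, with specific weights, in Bartlett et al. (2015). Constant weights essentially give the forecaster of Gaillard et al. (2019). We need the freedom to choose the weights. Below, $\det_V$ is the determinant of the restriction to a subspace $V$.

**Lemma 2.** *Let $0\le c<t$. Assume that $w_r=0$ for $r>t$, and that $A_c$ and $G_t$ have the same image $V$. If (2) is used in rounds $c+1,\ldots,t$, and $|y_s|\le B$ in these rounds, then*

$$\mathcal R_{1,t}-\mathcal R_{1,c}\le B^2\Bigl(3\sum_{s=c+1}^tw_s+\ln\frac{\det_VG_t}{\det_VA_c}\Bigr).$$

### 2.2. Aggregating without knowing $B$ / Combination of known techniques

The next lemma combines the aggregating algorithm (Vovk, 2001), sleeping experts (Freund et al., 1997), and adaptive clipping in the spirit of Gerchinovitz (2013) and Cutkosky (2019). See Mayo et al. (2022) for a related aggregation of ridge forecasters. We include a proof because the factor $2$ matters here.

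**Lemma 3.** *Consider countably many experts with weights $\pi_j>0$, where $\sum_j\pi_j\le1$. Expert $j$ outputs real forecasts $z_{j,t}$ from round $s_j$ on. There is a forecaster, not depending on $B$, such that for all $j$ and all $t\ge s_j$,*

$$\sum_{r=s_j}^t\bigl((y_r-\hat y_r)^2-(y_r-z_{j,r})^2\bigr)\le2B^2\Bigl(1+\ln\frac1{\pi_j}\Bigr).$$

*It outputs $0$ whenever all active experts do.*

## 3. Unknown last round / New result

A *profile* is a function $f:\{1,2,\ldots\}\to[0,+\infty]$ that is not identically infinite. It represents a target $\mathcal R_{1,t}\le B^2f(t)$, and $f(t)=+\infty$ means that nothing is required at round $t$. Define

$$\omega(s,t)=\Bigl(2+\frac td\Bigr)^{(d-1)/2}\sqrt{t-s},\qquad \kappa(f)=\sup_{N\ge1}\ \sup_{0=t_0<t_1<\dots<t_N}\ \sum_{j=1}^N\omega(t_{j-1},t_j)\,e^{-f(t_j)/2}.$$

Up to lower-order terms, $f$ is achievable on all designs if and only if $\kappa(f)\le1$. Theorems 4 and 5 make this precise.

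### 3.1. Upper bound

**Theorem 4.** *Let $f$ be a profile with $\kappa(f)<\infty$. For every finite or infinite design, there is a forecaster, not depending on $B$, such that for all observations in $[-B,B]$ and all $t$,*

$$\mathcal R_{1,t}\le B^2\bigl(f(t)+2\ln\kappa(f)+13d\bigr).$$

The idea is that one expert can serve all horizons until the Gram matrix doubles in some direction. Many experts are thus needed only when doublings are frequent. But a direction that doubled within $n$ rounds can be regularized with those $n$ rounds alone, and then costs $\ln n$ instead of $\ln T$. With $T/n$ such experts, the total is

$$(d-1)\ln T+\ln n+2\ln(T/n)\le(d+1)\ln T.$$

**Proof.** Pad a finite design with null features. Let $a_0=0$ and, as long as the set is non-empty,

$$a_{j+1}=\min\{t>a_j:\ G_t\not\preceq2G_{a_j}\}.$$

Epoch $j\ge1$ consists of the rounds $a_j\le t<a_{j+1}$; the last epoch may be infinite. Write $n_j=a_j-a_{j-1}$ and $\omega_j=\omega(a_{j-1},a_j)$.

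*One expert per epoch.* Expert $j$ uses (2) from round $1$ on, with weights

$$w_s=\lambda:=\frac d{a_j+2d}\ \text{ for } s\le a_{j-1},\qquad w_s=\mu:=\frac d{n_j+2d}\ \text{ for } a_{j-1}<s\le a_j,$$

and $w_s=0$ afterwards. Then $\sum_sw_s\le2d$. Since $\mu\ge\lambda$,

$$A_0=\lambda G_{a_{j-1}}+\mu\bigl(G_{a_j}-G_{a_{j-1}}\bigr)\succeq\lambda G_{a_j}.$$

Let $V=\operatorname{Im}G_{a_j}=\operatorname{Im}A_0$. By definition of $a_j$, some $u\in V$ satisfies $u^\top G_{a_j}u>2u^\top G_{a_{j-1}}u$. For this vector,

$$u^\top A_0u\ge\frac\mu2\,u^\top G_{a_j}u\ge\frac1{6n_j}\,u^\top G_{a_j}u.$$

So on $V$, all eigenvalues of $G_{a_j}^{-1/2}A_0G_{a_j}^{-1/2}$ are at least $\lambda$, and the largest is at least $1/(6n_j)$.

For $t$ in epoch $j$ we have $G_{a_j}\preceq G_t\preceq2G_{a_j}$. Hence $\operatorname{Im}G_t=V$ and

$$\frac{\det_VG_t}{\det_VA_0}\le2^d\cdot6n_j\,\lambda^{-(d-1)}=6\cdot2^d\,\omega_j^2.$$

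By Lemma 2 with $c=0$, the regret of expert $j$ satisfies, throughout epoch $j$,

$$\mathcal R^{(j)}_{1,t}\le B^2\bigl(2\ln\omega_j+9d\bigr). \tag{3}$$

*The prior.* Taking $N=1$ in the definition of $\kappa$ shows that $f(t)+2\ln\kappa(f)\ge\ln t$. Thus $f$ tends to infinity and attains its minimum on epoch $j$, say at $t_j$. Set

$$\pi_j=\frac{\omega_j\,e^{-f(t_j)/2}}{2\kappa(f)}.$$

With $t_{-1}=t_0=0$, we have $t_{j-2}\le a_{j-1}$ and $a_j\le t_j$, so $\omega_j\le\omega(t_{j-2},t_j)$. Applying the definition of $\kappa(f)$ separately to the even and the odd indices gives $\sum_j\pi_j\le1$.

*Conclusion.* Aggregate the experts with $\pi_j>0$ by Lemma 3. If $t$ lies in epoch $j$ and $f(t)<\infty$, then $\pi_j>0$, and (3) gives

$$\mathcal R_{1,t}/B^2\le2\ln\omega_j+9d+2+2\ln(1/\pi_j)=f(t_j)+2\ln\kappa(f)+9d+2+2\ln2.$$

This is at most $f(t)+2\ln\kappa(f)+13d$. Before round $a_1$, all features and forecasts are null, so the regret is $0$, while the claimed bound is non-negative. ∎

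### 3.2. Lower bound

**Theorem 5.** *Let $T\ge16$ and let $f$ be a profile with $f(t)=+\infty$ for $t>T$. Suppose that on every design of length $T$, some forecaster ensures $\mathcal R_{1,t}\le B^2f(t)$ for all $t\le T$ and all observations in $[-B,B]$. Then $\ln\kappa(f)\le\mathcal O(d\ln\ln T)$.*

The proof is in Appendix A; we describe its construction here. The first $d-1$ coordinates pose ordinary estimation problems. The last coordinate is used on successive blocks of rounds, with a scale multiplied by $T$ from one block to the next. A comparator that fits the current block is then almost null on all earlier ones.

The environment hides a small bias in one of these blocks and stops the game when that block ends. The learner must be prepared for a bias in every block, while the comparator spends a single coordinate. At a fixed horizon this would fail, because the later blocks would rule that comparator out.

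### 3.3. Consequences

**Corollary 6.** *Let $T\ge\max\{d,16\}$, let $0=t_0<t_1<\dots<t_N\le T$, and let $\mathcal I=\{[1,t_1],\ldots,[1,t_N]\}$. Then*

$$\mathcal R^\star(\mathcal I)=B^2\Bigl(2\ln\sum_{j=1}^N\omega(t_{j-1},t_j)+\mathcal O(d\ln\ln T)\Bigr).$$

*In particular, if $N$ divides $T$ and $t_j=jT/N$, then*

$$\mathcal R^\star(\mathcal I)=B^2\bigl(d\ln(T/d)+\ln N+\mathcal O(d\ln\ln T)\bigr).$$

*The upper bounds hold with remainder $\mathcal O(d)$.*

The case $N=T$ is Theorem 1 for prefixes.

**Proof.** Let $\Sigma$ be the sum in the statement. Let $f_0$ equal $0$ at $t_1,\ldots,t_N$ and $+\infty$ elsewhere. We claim that $\Sigma\le\kappa(f_0)\le2^{d/2}\Sigma$.

The first inequality is immediate. For the second, fix $i<k$ and consider the indices $j\in(i,k]$ with $t_j\ge(t_i+t_k)/2$. They satisfy $t_j\ge t_k/2$, and their gaps $t_j-t_{j-1}$ sum to at least $(t_k-t_i)/2$. By subadditivity of the square root,

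$$\omega(t_i,t_k)\le2^{d/2}\sum_{i<j\le k}\omega(t_{j-1},t_j),$$

which proves the claim.

Now apply Theorem 4 to $f_0$, and Theorem 5 to $f_0+1+\mathcal R^\star(\mathcal I)/B^2$. For evenly spaced horizons, at least half of the $t_j$ lie in $[T/2,T]$, so $\Sigma=e^{\mathcal O(d)}(T/d)^{(d-1)/2}\sqrt{NT}$. ∎

**Corollary 7.** *On every infinite design, some forecaster that does not know $B$ ensures, for all $t\ge1$,*

$$\mathcal R_{1,t}\le B^2\bigl((d+1)\ln t+4\ln\ln(et)+\mathcal O(d)\bigr).$$

*Conversely, there is an infinite design on which every forecaster has $\limsup_t\mathcal R_{1,t}/\ln t\ge(d+1)B^2$ for some sequence of observations in $[-B,B]$.*

Gaillard et al. (2019, Section 4) obtain the asymptotic constant $d$ on each *bounded* infinite design. Corollary 7 shows that boundedness cannot be dropped, even if the features are known.

**Proof.** Take $f(t)=(d-1)\ln(2+t/d)+2\ln t+4\ln\ln(et)$. Then

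$$\omega(s,t)\,e^{-f(t)/2}=\frac{\sqrt{t-s}}{t\ln^2(et)}\le\sum_{r=s+1}^t\frac1{r\ln^2(er)}.$$

Hence $\kappa(f)\le2$, and Theorem 4 gives the upper bound.

For the converse, let $B=1$. Choose lengths $T_k\to\infty$ such that $S_k:=T_1+\dots+T_{k-1}\le\ln\ln T_k$. By Corollary 6, there is a design $X_k$ of length $T_k$ on which every forecaster can be made to suffer regret at least $(d+1-o(1))\ln T_k$ on some prefix.

The least-squares vectors $G_t^\dagger b_t$ of $X_k$ form a bounded set, as $t$ and the observations vary. After multiplying $X_k$ by a large constant, they all satisfy $|u\cdot x|\le1$ for every feature $x$ of $X_1,\ldots,X_{k-1}$. Do this successively and concatenate the designs.

Given a forecaster, choose the observations on $X_1,X_2,\ldots$ in turn so as to force the above regrets. On the $S_k$ rounds preceding $X_k$, the relevant least-squares vector loses at most $4S_k$, and the forecaster's loss is non-negative. So $\mathcal R_{1,t}\ge(d+1-o(1))\ln T_k$ for some $t\in(S_k,2T_k]$. ∎

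## 4. Unknown first and last rounds / New result

We turn to the last two lines of Figure 1.

**Proof of the upper bounds.** Start one expert at each round $s\le T$, and run it on the design $x_s,\ldots,x_T$. For suffixes, this expert is the fixed-horizon forecaster of Gaillard et al. (2019), whose regret is at most $dB^2(1+\ln(1+T/d))$. For all intervals, it is the prefix forecaster of Corollary 6, on the design padded to length $T$ with null features. Lemma 3 with $\pi_s=1/T$ adds $2B^2(1+\ln T)$. This gives the constants $d+2$ and $d+3$, with remainder $\mathcal O(d)$. ∎

This reduction is standard. What is new is that the price of the unknown start and the price of the unknown end add up, even when $d=1$.

To show this, we use one coordinate twice. It first carries a bias that disappears at an unknown round, and the evaluation starts there. Later, at much larger scales, it carries the hidden block of Section 3.2, and the evaluation stops there. Each of the two rounds costs $2\ln T$, and the other coordinates cost $(d-1)\ln T$. The proofs of both lower bounds are in Appendix A.

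## 5. Forecasters that are linear in the observations / New result

Call a forecaster *linear* if $(\hat y_1,\ldots,\hat y_T)^\top=F(y_1,\ldots,y_T)^\top$, where the strictly lower triangular matrix $F$ may depend arbitrarily on the design. Despite its name, the non-linear ridge forecaster is linear in this sense, with any design-dependent regularization. So is the forecaster of Bartlett et al. (2015).

Let $\mathcal R^{\mathrm{lin}}_T$ be defined like $\mathcal R^\star$ for the family of all prefixes, with the infimum restricted to linear forecasters.

**Theorem 8.** *For all $T\ge d\ge1$,*

$$\frac{B^2}{16}\sqrt{dT}\ \le\ \mathcal R^{\mathrm{lin}}_T\ \le\ 10\,dB^2\sqrt T\,\bigl(3+\ln(2+T/d)\bigr).$$

Thus no choice of regularization made from the design alone can replace the aggregation step of Theorem 4.

**Proof.** The upper bound is proved in Appendix C. For the lower bound, let $B=1$ and $n=\lfloor\sqrt{T/d}\rfloor$. The design has $n$ successive stages, each made of $d$ runs of $n$ rounds. The feature on run $i$ of stage $k$ is $(2T)^ke_i$, and any remaining features are null. Suppose that $F$ has regret at most $\rho<dn/8$ on all prefixes.

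First take independent uniform signs as observations. Comparing with $u=0$ gives $\sum_{s,t}F_{t,s}^2\le\rho$. So for some stage $k$, the squares of the entries of $F$ with both indices in that stage sum to less than $d/8$.

Now draw independent uniform signs $\sigma_1,\ldots,\sigma_d$. Let $y_t=\sigma_i$ on run $i$ of stage $k$, and $y_t=0$ outside that stage. Then $\mathbb E[y^\top Fy]$ is the sum of the entries $F_{t,s}$ with $s<t$ in the same run of stage $k$. There are at most $dn^2/2$ of them, so the Cauchy–Schwarz inequality gives $\mathbb E[y^\top Fy]\le dn/4$.

Up to the end of stage $k$, the expected loss of the forecaster is therefore at least $dn-2\,\mathbb E[y^\top Fy]\ge dn/2$. On the same rounds, the comparator $(2T)^{-k}\sigma$ loses at most $T/(2T)^2\le1/4$. Hence $\rho\ge dn/4$, a contradiction. We conclude that $\mathcal R^{\mathrm{lin}}_T\ge dn/8\ge\sqrt{dT}/16$. ∎

### 5.1. Open questions: the remaining gaps

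Our upper and lower bounds in Theorem 1 differ by $\mathcal O(d\ln\ln T)$, as do those of Gaillard et al. (2019) at a fixed horizon. We have not determined the second-order terms. In Theorem 8, a factor of order $\sqrt d\,\ln(2+T/d)$ separates the two bounds.

### 5.2. Some further technical remarks

**Remark 9 (The price on a given design).** Consider a non-null design and let $\Lambda=\sum_{t\le T}x_t^\top G_t^\dagger x_t$. For sequentially revealed features, Gaillard et al. (2019, Theorem 11) bound the regret by $B^2\Lambda$. With known features, the price of an unknown horizon is only logarithmic in $\Lambda$.

Indeed, take the vector $u$ associated with epoch $j$ in the proof of Theorem 4. For $s\le a_j$ we have $(u\cdot x_s)^2\le(u^\top G_{a_j}u)\,x_s^\top G_s^\dagger x_s$. So the rounds in $(a_{j-1},a_j]$ contribute more than $1/2$ to $\Lambda$, and there are at most $2\Lambda$ epochs. Hence $\sum_j\sqrt{n_j}\le\sqrt{2\Lambda T}$. Using (3) and Lemma 3 with $\pi_j\propto\omega_j$, we get

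$$\max_{t\le T}\mathcal R_{1,t}\le B^2\bigl(d\ln(2+T/d)+\ln(2\Lambda)+12d\bigr).$$

**Remark 10 (Sequentially revealed features, $d=1$).** If the features are revealed sequentially, the environment can stop the game by switching to $x_t=0$ and $y_t=0$. A worst-case bound at horizon $T$ is then a bound on all prefixes. By Theorem 1, any one-dimensional bound of the kind proved by Chen et al. (2026) is therefore at least $(2-o(1))B^2\ln T$. Since a finite design can be rescaled, this remains true for features in $[0,1]$.

## Appendix A. Details on the lower bounds

By homogeneity we take $B=1$. Let $T\ge16$, so that $\ln\ln T>1$, and set

$$L=\ln T,\qquad\varepsilon=L^{-1/2},\qquad m=\lceil64L^2\rceil.$$

For $m\le n\le T$, define a spacing and a grid by

$$\gamma_n=\frac\varepsilon2\sqrt{\frac mn},\qquad\Theta_n=\Bigl\{\frac\varepsilon2+i\gamma_n:\ i=0,1,\ldots,\bigl\lfloor\sqrt{n/m}\bigr\rfloor\Bigr\}.$$

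Then $\gamma_n\le\varepsilon/2$, $\Theta_n\subseteq[\varepsilon/2,\varepsilon]$ and $\sqrt{n/m}\le|\Theta_n|\le T$.

For $v\in[0,\varepsilon]^T$, let $\mathbb P_v$ be the law of independent observations $y_r\in\{-1,1\}$ with means $v_r$. Expanding the squares shows that, for every forecaster and every $u\in\mathbb R^d$,

$$\mathbb E_v\sum_{r=s}^t(\hat y_r-v_r)^2\le\mathbb E_v[\mathcal R_{s,t}]+\sum_{r=s}^t(u\cdot x_r-v_r)^2. \tag{4}$$

### A testing inequality with different stopping rounds

Fix disjoint subintervals of $[1,T]$, called *blocks*, each of length at least $m$. A *scenario* is a pair $(v,\tau)$, where $v\in[0,\varepsilon]^T$ is constant on each block and $\tau\le T$. Two scenarios $(v,\tau)$ and $(v',\tau')$ are *separated* if $v$ and $v'$ differ by at least $\gamma_{|J|}$ on some block $J\subseteq[1,\min\{\tau,\tau'\}]$.

The following lemma adapts a classical argument from universal coding, based on disjoint decoding sets (Rissanen, 1984; Merhav, 1993).

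**Lemma 11.** *Let $(v^i,\tau_i)$, for $1\le i\le M$, be pairwise separated scenarios. Assume that the $v^i$ coincide on the first $p$ rounds, where $0\le p\le\min_i\tau_i$. For any forecaster, the quantities $D_i=\mathbb E_{v^i}\sum_{r=p+1}^{\tau_i}(\hat y_r-v_r^i)^2$ satisfy*

$$\sum_{i=1}^Me^{-D_i/2}\le2M^{2/L}.$$

**Proof.** Define a law $Q$ on $\{-1,1\}^T$ through its conditional means. For $r\le p$, the mean of $y_r$ given the past is the common value $v_r^i$. For $r>p$, it is $\hat y_r$ clipped to $[-\varepsilon,\varepsilon]$.

Consider the Kullback–Leibler divergence between two signs with means $a,b\in[-\varepsilon,\varepsilon]$. Its second derivative in $a$ is $1/(1-a^2)$, so it is at most $(a-b)^2/(2(1-\varepsilon^2))$. Let $K_i$ be the divergence $\mathrm{KL}(\mathbb P_{v^i},Q)$ restricted to the first $\tau_i$ observations. By the chain rule,

$$D_i\ge2(1-1/L)\,K_i.$$

Let $\mathcal E_i$ be the event that, on each block $J\subseteq[1,\tau_i]$, the average observation is at distance less than $\gamma_{|J|}/2$ from the value of $v^i$. It depends only on the first $\tau_i$ observations. By separation, the events $\mathcal E_i$ are disjoint, so the numbers $q_i=Q(\mathcal E_i)$ sum to at most $1$.

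By Hoeffding's inequality, each block fails under $\mathbb P_{v^i}$ with probability at most $2e^{-m\varepsilon^2/32}\le2/T^2$. There are at most $T/m$ blocks, so $\mathbb P_{v^i}(\mathcal E_i)\ge1-1/L$. The data-processing inequality then gives $K_i\ge(1-1/L)\ln(1/q_i)-\ln2$. Therefore

$$D_i/2\ge(1-2/L)\ln(1/q_i)-\ln2.$$

Since $L>2$, Hölder's inequality yields $\sum_ie^{-D_i/2}\le2\sum_iq_i^{1-2/L}\le2M^{2/L}$. ∎

In each application below $M\le T^{d+1}$, so the bound of Lemma 11 is at most $2e^{2d+2}$.

### Proof of Theorem 5

Fix $0=t_0<\dots<t_N\le T$. Group the indices $j$ according to their residue modulo $m$ and to the power of two $H$ such that $H\le t_j<2H$. There are at most $m(1+\log_2T)$ groups. It thus suffices to show, for each group, that

$$\Sigma:=\sum_{j\text{ in the group}}\omega(t_{j-1},t_j)\,e^{-f(t_j)/2}\le e^{\mathcal O(d\ln\ln T)}.$$

If $H<2dm$, then $f\ge0$ gives $\Sigma\le4dm\,(2+4m)^{(d-1)/2}$, which is enough.

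Assume now that $H\ge2dm$. Let $s_1<\dots<s_K$ be the times $t_j$ of the group, and set

$$s_0=H/2,\qquad n_k=s_k-s_{k-1},\qquad n=\lfloor H/(2d)\rfloor.$$

Then $n\ge m$ and $n_k\ge m$ for all $k$. If $s_k=t_j$, then $t_j-t_{j-1}\le4n_k$ and $2+t_j/d\le5n$. Hence

$$\Sigma\le2\,(5n)^{(d-1)/2}\sum_{k=1}^K\sqrt{n_k}\,e^{-f(s_k)/2}. \tag{5}$$

*Design.* Inside $[1,s_0]$, place $d-1$ *estimation blocks* of length $n$, with features $e_1,\ldots,e_{d-1}$ respectively. On the $k$-th *scale block* $(s_{k-1},s_k]$, use the feature $T^ke_d$. All other features are null.

*Scenarios.* Choose $k\le K$, then $\theta_1,\ldots,\theta_{d-1}\in\Theta_n$ and $\theta\in\Theta_{n_k}$. Let $v$ equal $\theta_i$ on estimation block $i$, $\theta$ on scale block $k$, and $0$ elsewhere. Let $\tau=s_k$.

Two scenarios with indices $k<k'$ are separated on scale block $k$. Two distinct scenarios with the same $k$ are separated on a block where their parameters differ.

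*Conclusion.* The vector $u=(\theta_1,\ldots,\theta_{d-1},\theta T^{-k})$ satisfies $|u\cdot x_r-v_r|\le1/T$ for all $r\le s_k$. Take the forecaster provided by the hypothesis for this design, and $p=0$. By (4), each scenario with index $k$ has $D\le f(s_k)+1$. Lemma 11 gives

$$\sum_{k=1}^K\Bigl(\frac nm\Bigr)^{(d-1)/2}\sqrt{\frac{n_k}m}\;e^{-(f(s_k)+1)/2}\le2e^{2d+2}.$$

Together with (5), this yields $\Sigma\le4\,(5m)^{d/2}e^{2d+3}=e^{\mathcal O(d\ln\ln T)}$. ∎

### Proof of the lower bounds of Theorem 1 for intervals and suffixes

Let $\ell=\lceil L\rceil$. If $T<3d\ell m$, then $(d+3)\ln(T/d)=\mathcal O(d\ln\ln T)$, and the trivial bound $\mathcal R^\star(\mathcal I)\ge0$ suffices. Otherwise, set

$$T'=\lfloor T/3\rfloor,\qquad n=\lfloor T'/d\rfloor\ge m,\qquad S=\lfloor T'/(\ell m)\rfloor,\qquad K=\lfloor T'/m\rfloor.$$

Both $\ln S$ and $\ln K$ are at least $\ln T-\mathcal O(\ln\ln T)$, and $2\ln|\Theta_n|\ge\ln(T/d)-\mathcal O(\ln\ln T)$.

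Inside $[1,T']$, place $\ell$ disjoint *windows*, each made of $S$ consecutive segments of length $m$. For each design below, consider a forecaster that guarantees regret at most $\rho$ on the family in question. We may assume that $\rho\le4dL$, as there is otherwise nothing to prove.

*All intervals.* Use the following design, in which unspecified features are null:

- on $[1,T']$, the feature is $e_d$;
- in $(T',2T']$, there are $d-1$ estimation blocks of length $n$, with features $e_1,\ldots,e_{d-1}$;
- in $(2T',3T']$, there are $K$ successive scale blocks of length $m$, the $k$-th with feature $T^ke_d$.

Under observations of constant mean $\varepsilon$, inequality (4) on $[1,T']$ gives $\mathbb E\sum_{r\le T'}(\hat y_r-\varepsilon)^2\le\rho$. So some window $(p,p+Sm]$ contributes at most $\rho/\ell\le4d$ to this sum. As blocks, take the $S$ segments of this window, the estimation blocks and the scale blocks.

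A scenario is specified by the first round $s$ of one of these segments, by $\theta_1,\ldots,\theta_{d-1}\in\Theta_n$, and by $k\le K$. Its mean $v$ equals $\varepsilon$ before round $s$, $\theta_i$ on estimation block $i$, $\varepsilon$ on scale block $k$, and $0$ elsewhere. It stops at the last round $\tau$ of scale block $k$. These $M=SK|\Theta_n|^{d-1}$ scenarios are pairwise separated, and they coincide on the first $p$ rounds.

Before round $s$, the observations have mean $\varepsilon$, so the rounds $p<r<s$ contribute at most $4d$ to $D$. The rounds in $[s,\tau]$ contribute at most $\rho+1$, by (4) with $u=(\theta_1,\ldots,\theta_{d-1},\varepsilon T^{-k})$. Lemma 11 gives $Me^{-(\rho+4d+1)/2}\le2e^{2d+2}$, and so

$$\rho\ge2\ln M-\mathcal O(d)\ge(d+3)\ln(T/d)-\mathcal O(d\ln\ln T).$$

*Suffixes.* Use the feature $e_d$ on $[1,T']$. In $(T',2T']$, place $d$ estimation blocks of length $n$, with features $e_1,\ldots,e_d$. All other features are null.

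Under centered observations, (4) on $[1,T]$ provides a window $(p,p+Sm]$ on which $\mathbb E\sum_r\hat y_r^2\le4d$. As blocks, take its segments and the estimation blocks.

A scenario is specified by the first round $s$ of a segment and by $\theta\in\Theta_n^d$. It has $v_r=0$ for $r<s$, $v_r=\theta\cdot x_r$ for $r\ge s$, and $\tau=T$. These $M=S|\Theta_n|^d$ scenarios coincide on the first $p$ rounds. They are pairwise separated; for different values of $s$, this uses $\theta_d\ge\varepsilon/2=\gamma_m$.

By (4) on $[s,T]$ with $u=\theta$, each scenario has $D\le4d+\rho$. Lemma 11 gives

$$\rho\ge2\ln M-\mathcal O(d)\ge(d+2)\ln(T/d)-\mathcal O(d\ln\ln T).\qquad∎$$

## Appendix B. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** We have $A_s=A_{s-1}+(1-w_s)x_sx_s^\top$ and $A_t=G_t$. So $A_c,\ldots,A_t$ all have image $V$, and we work in $V$. Set

$$\Phi_s=b_s^\top A_s^{-1}b_s,\qquad u_s=A_s^{-1}b_{s-1},\qquad z_s=u_s\cdot x_s,\qquad h_s=x_s^\top A_s^{-1}x_s.$$

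Expanding $b_s=b_{s-1}+y_sx_s$ gives $\Phi_s=b_{s-1}^\top A_s^{-1}b_{s-1}+2y_sz_s+y_s^2h_s$. Moreover,

$$b_{s-1}^\top A_s^{-1}b_{s-1}=2b_{s-1}\cdot u_s-u_s^\top A_{s-1}u_s-(1-w_s)z_s^2\le\Phi_{s-1}-(1-w_s)z_s^2.$$

Thus $q_s:=(1-w_s)z_s^2-2y_sz_s$ satisfies $q_s\le\Phi_{s-1}-\Phi_s+B^2h_s$. Minimizing over $z_s$ also shows that $q_s\ge-y_s^2/(1-w_s)\ge-2B^2$. Since $\hat y_s=(1-w_s)z_s$,

$$(y_s-\hat y_s)^2-y_s^2=(1-w_s)q_s\le\Phi_{s-1}-\Phi_s+B^2(h_s+2w_s).$$

As $A_s\succeq x_sx_s^\top$, we have $h_s\le1$. The matrix determinant lemma then gives

$$h_s\le w_s+(1-w_s)h_s=w_s+1-\frac{\det_VA_{s-1}}{\det_VA_s}\le w_s+\ln\frac{\det_VA_s}{\det_VA_{s-1}}.$$

Sum over $c<s\le t$. The result follows from (1), since $\Phi_t=b_t^\top G_t^\dagger b_t$ and $\Phi_c\le b_c^\top G_c^\dagger b_c$. ∎

**Proof of Lemma 3.** We use the mixability of the square loss (Vovk, 2001), which states the following. Let $\beta>0$ and $\eta=1/(2\beta^2)$, let $(p_j)$ be a probability vector, and let $z_j\in[-\beta,\beta]$. Then

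$$\hat y=\frac\beta2\ln\frac{\sum_jp_je^{-\eta(\beta-z_j)^2}}{\sum_jp_je^{-\eta(\beta+z_j)^2}} \tag{6}$$

lies in $[-\beta,\beta]$ and satisfies $\sum_jp_je^{-\eta(y-z_j)^2}\le e^{-\eta(y-\hat y)^2}$ for all $|y|\le\beta$.

Let $\beta_t=\max_{r\le t}|y_r|$, with $\beta_0=0$. A bar on a quantity of round $t$ denotes clipping to $[-\beta_{t-1},\beta_{t-1}]$. Define

$$\Delta_{j,t}=\sum_{r=s_j}^t\bigl((\bar y_r-\hat y_r)^2-(\bar y_r-\bar z_{j,r})^2\bigr),$$

which is $0$ for $t<s_j$. When $\beta_{t-1}>0$, put $\eta_t=1/(2\beta_{t-1}^2)$.

If $\beta_{t-1}=0$ or no expert is active, predict $0$; no $\Delta_j$ changes in such a round. Otherwise, apply (6) with $\beta=\beta_{t-1}$ to the clipped forecasts of the active experts, with $p_j\propto\pi_je^{\eta_t\Delta_{j,t-1}}$. Mixability at $y=\bar y_t$ gives

$$\sum_j\pi_je^{\eta_t\Delta_{j,t}}\le\sum_j\pi_je^{\eta_t\Delta_{j,t-1}}.$$

By Hölder's inequality and $\sum_j\pi_j\le1$, the property $\sum_j\pi_je^{\eta\Delta_j}\le1$ is preserved when $\eta>0$ decreases. By induction, it holds at every round with $\beta_{t-1}>0$, for $\eta=\eta_t$. Hence $\Delta_{j,t}\le2B^2\ln(1/\pi_j)$ for all $t$.

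It remains to remove the clipping. Since clipping is $1$-Lipschitz, $(\bar y_r-\bar z_{j,r})^2\le(y_r-z_{j,r})^2$. Since $|\hat y_r|\le\beta_{r-1}$,

$$(y_r-\hat y_r)^2-(\bar y_r-\hat y_r)^2\le(\beta_r-\beta_{r-1})(\beta_r+3\beta_{r-1})\le2(\beta_r^2-\beta_{r-1}^2).$$

These last terms sum to at most $2B^2$. ∎

## Appendix C. Proof of the upper bound of Theorem 8

Let $B=1$, $w=d/(T+2d)$ and $\Gamma=d\bigl(3+\ln(2+T/d)\bigr)$. We cut $[1,T]$ into *phases* that depend only on the design. On a phase $(c,c']$ we use (2), with weight $w$ on the rounds of the phase and $0$ afterwards. This defines a linear forecaster. Since $A_c\succeq wG_{c'}$, Lemma 2 gives

$$\mathcal R_{1,c'}-\mathcal R_{1,c}\le\Gamma. \tag{7}$$

*Loss within a phase.* Define

$$\delta(c,c')=\max_{y_1,\ldots,y_c\in[-1,1]}b_c^\top(G_c^\dagger-G_{c'}^\dagger)b_c,\qquad\sigma(c,c')=c'-c+\delta(c,c').$$

Split the observations up to round $c'$ into their parts supported on $[1,c]$ and on $(c,c']$. On the first part alone, (1) and Lemma 2 with $B=0$ bound the loss over the phase by $\delta(c,c')$. On the second part alone, they bound it by $c'-c+\Gamma$. By linearity, the actual loss over the phase is at most $2\sigma(c,c')+2\Gamma$.

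The loss of the best comparator is non-decreasing in time. Therefore

$$\mathcal R_{1,t}\le\mathcal R_{1,c}+2\sigma(c,c')+2\Gamma\qquad\text{for }c<t\le c'. \tag{8}$$

*A bound on sums of $\sigma$.* For $s\le c$, let $g_s(c)=x_s^\top G_c^\dagger x_s+d/T$. This quantity is non-increasing in $c$ and lies in $[d/T,1+d/T]$. Also $\sum_{s\le c}g_s(c)\le2d$.

The quadratic form $G_c^\dagger-G_{c'}^\dagger$ is non-negative on $\operatorname{Im}G_c$. The triangle and Cauchy–Schwarz inequalities, followed by $1-a\le\ln(1/a)$, give

$$\delta(c,c')\le\Bigl(\sum_{s\le c}\sqrt{g_s(c)-g_s(c')}\Bigr)^2\le2d\sum_{s\le c}\ln\frac{g_s(c)}{g_s(c')}.$$

Along any subdivision $0=c_0<\dots<c_I=T$, the logarithms telescope for each $s$. Hence

$$\sum_{i<I}\sigma(c_i,c_{i+1})\le T+2dT\ln(1+T/d)\le2T\Gamma. \tag{9}$$

*Choice of the phases.* Let $c_{i+1}$ be the first $c'\in(c_i,T]$ with $\sigma(c_i,c')>\Gamma\sqrt T$, or $T$ if there is none. By (9), $I\le1+2\sqrt T$. Split each $(c_i,c_{i+1}]$ into two phases: the possibly empty interval $(c_i,c_{i+1}-1]$, on which $\sigma\le\Gamma\sqrt T$, and the single round $c_{i+1}$.

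By (7), the regret at the end of any phase is at most $2I\Gamma$. Every other round lies in a phase of the first kind, where (8) applies. So for all $t\le T$,

$$\mathcal R_{1,t}\le2(1+2\sqrt T)\Gamma+2\Gamma\sqrt T+2\Gamma\le10\,\Gamma\sqrt T.\qquad∎$$
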